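# Dueling Bandits: The Minimax Regret of the Bipartisan Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits without a Condorcet winner have been approached through tournament solutions and through equilibrium lotteries. The bipartisan set belongs to both families: it is the support of the equilibrium of the game defined by who beats whom. We determine its minimax regret up to absolute constants. With $K$ arms, margins at least $\Delta$, and any horizon $T$ above a fixed polynomial in $K/\Delta$, this regret is

$$\Theta\Big(\frac{K^{3/2}\sqrt{\ln T}+K\ln T}{\Delta^2}\Big).$$

In the long run, the equilibrium is therefore as cheap to learn as a Condorcet winner. Before that comes an exponentially long period in which the optimal regret grows as $\sqrt{\ln T}$. Our algorithm is anytime, and its guarantee does not depend on the support, gaps or conditioning of the equilibrium. We also obtain the minimax regret against the von Neumann winner of a finite panel of judges. Finally, we show that every algorithm must play losing arms $\Omega(K^2/\Delta^2)$ times on some instance.

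## 1 Introduction

In a stochastic dueling bandit problem, a learner repeatedly compares two of $K$ arms and observes a noisy preference. If one arm beats all the others and all margins are at least $\Delta$, the optimal worst-case regret has order $K\ln T/\Delta^2$ when each losing arm costs one unit [2, 3]. Such a Condorcet winner need not exist, and two kinds of replacement have been studied.

The first is a *tournament solution*, a set of arms determined by the directions of the pairwise preferences. Following work on the Copeland set [4] (see also [5]), Ramamohan, Rajkumar and Agarwal [1] gave a framework for general tournament solutions and applied it to the top cycle, uncovered set and Banks set. Their bounds are $O(K^2\ln T/\Delta^2)$ in the worst case, and they asked whether the quadratic dependence is necessary.

The second replacement is an equilibrium lottery, the *von Neumann winner* [6]. Its worst-case regret grows as $\sqrt T$. The refined bounds in [7, 8] retain a $\sqrt T$ term for mixed equilibria, and add terms that depend on the gaps of the particular game.

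We study the dependence on $K$ for the solution that joins these two approaches. The *bipartisan set* [9, 10] is the support of the equilibrium of the tournament itself. It is contained in the uncovered set, and deleting losing arms does not change it [11]. It is also much more selective than the three solutions above. In a large random tournament, those almost always contain every arm [12], whereas the bipartisan set contains about half of them [13].

We show that its minimax regret is $\Theta(f(K,T)/\Delta^2)$, where throughout

$$f(K,T)=K^{3/2}\sqrt{\ln T}+K\ln T .$$

This improves on what the framework of [1] provides by a factor of order $\min\{\sqrt{K\ln T},K\}$. Figure 1 summarizes the results.

| Source | Target | Regret |
|---|---|---|
| UCB-TS [1] (see Section 2) | Bipartisan set | $O(K^2\ln T/\Delta^2)$ |
| Sparring [6] | von Neumann winner | $\tilde O(\sqrt{KT})$ |
| [7, 8] | von Neumann winner with support size $s$ | $\tilde O(\sqrt{sT})$ plus instance-dependent terms |
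| **This paper** | Bipartisan set | $\Theta(f(K,T)/\Delta^2)$ |
| **This paper** | von Neumann winner of $n$ judges | $\Theta(n\,f(K,T))$ |

*Figure 1: Regret bounds for equilibrium winners. Rows 2–4 hold for regret against the best fixed arm. Rows 1 and 5 concern regret against the equilibrium lottery. Both measures are defined in Section 2.*

The closest earlier lower bounds concern query complexity. Quadratically many queries are needed to compute the entire bipartisan set [14] or an entire equilibrium of a matrix game [15, 16]. These results do not give regret bounds, because a learner may repeatedly play a single winner and comparisons between winners are free.

## 2 Dueling Bandits, Equilibrium Winners, and Regret Measures

**Dueling Bandits.** There are $K\ge2$ arms and an unknown matrix $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$. On trial $t$ the learner chooses arms $i_t,j_t$, possibly equal, and observes $y_t\sim\mathrm{Bernoulli}(P_{i_tj_t})$. We also call a trial a *duel*. Let $\mathcal P_K(\Delta)$ be the set of matrices with $|P_{ij}-\frac12|\ge\Delta$ for all $i\ne j$. We assume $T\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

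**Equilibrium Winners.** An *equilibrium* of a skew-symmetric matrix $G$ is a probability vector $p$ with $p^\top G\ge0$, or equivalently $Gp\le0$. We use the following fact [9, 10, 17]. If the off-diagonal entries of $G$ are odd integers, then the equilibrium is unique, and $(p^\top G)_i=0$ exactly when $p_i>0$.

**Definition 1 (Bipartisan set).** *For $\mathbf P\in\mathcal P_K(\Delta)$, the* tournament game *is $G_{ij}=\operatorname{sign}(P_{ij}-\frac12)$. The* bipartisan set $\mathrm{BP}(\mathbf P)$ *is the support of its equilibrium.*

**Definition 2 (Panel game).** *Let $n$ be odd, and suppose that $P_{ij}\in\{0,\frac1n,\dots,1\}$ for $i\ne j$. The* panel game *is $G_{ij}=2P_{ij}-1$. Its equilibrium is the* von Neumann winner.

The second model describes duels decided by a random member of a panel of $n$ judges. Each judge holds a fixed opinion on each pair, and these opinions need not be transitive.

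**Regret Measures.** In either game, the individual regret of arm $i$ is the amount by which the equilibrium beats it:

$$r(i)=(p^\top G)_i\in[0,1].$$

We consider two cumulative measures:

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\frac{r(i_t)+r(j_t)}2,\qquad \mathcal R^+_T=\max_k\ \mathbb E\sum_{t=1}^T\frac{G_{ki_t}+G_{kj_t}}2 .$$

For the tournament game, the first is normalized, symmetric and proper with respect to BP in the sense of [1]. If there is a Condorcet winner, every other arm has $r(i)=1$. The second is the pseudo-regret form of the measure in [6]. Averaging over $k\sim p$ gives $\mathcal R_T\le\mathcal R_T^+$.

For the tournament game, we also write $\mathcal M_T$ for the expected number of trials that involve an arm outside $\mathrm{BP}(\mathbf P)$. Then $\mathcal R_T\le\mathcal M_T$.

Large margins do not prevent tiny values of $r(i)$. Substituting a tournament for one vertex of a 3-cycle adds two arms and divides all its individual regrets by three. Bounds involving $1/r(i)$ can therefore be exponential in $K$.

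The baseline in Figure 1 comes from UCB-TS with the following selection procedure: compare any unresolved pair, and if there is none, play a bipartisan winner against itself. This procedure meets both safety conditions of [1], and gives $\mathcal M_T=O(K^2\ln T/\Delta^2)$.

## 3 AUDIT: Generic Dueling Bandit Algorithm for Equilibrium Winners

**Algorithm.** The learner plays a regularized equilibrium of a predicted game $\widehat G$, and corrects for errors in the prediction. Each pair $i<j$ has an *auditor*, which publishes $\widehat G_{ij}=-\widehat G_{ji}\in[-1,1]$. The diagonal of $\widehat G$ is zero.

When called, an auditor performs some number $\tau\ge0$ of duels on its pair. It returns an estimate $D$ of $G_{ij}-\widehat G_{ij}$, and may then change its prediction. If called in the order $(j,i)$, it negates the estimate. An auditor uses only its own duels and random bits.

For $\theta\in\mathbb R^K$ and $\eta>0$, define

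$$\Phi(\theta)=\max_x\Big\{\langle x,\theta\rangle+\frac1\eta\sum_k\ln(Kx_k)\Big\},$$

where $x$ ranges over probability vectors. Let $X(\theta)$ be the unique maximizer.

---

**Algorithm 1** AUDIT

**Parameters:** $B\ge1$; optionally, an integer padding level $\Lambda\ge1$.

**For** epochs of length $L=2,4,16,256,\dots$ (each the square of the last):

- Set $H=\lceil\sqrt{K/\ln L}\,\rceil$, $\eta=1/(2BH)$, $\theta=0$, and $Q_k=0$ for all $k$.
- Start fresh auditors with parameter $H$.
- Repeat the following *step* $L$ times:
  1. Find $x$ satisfying $x=X(\theta+\widehat Gx)$.
  2. Draw $i,j$ independently from $x$, and duel $(i,j)$ once.
  3. If $i\ne j$, call their auditor to obtain $D$ and $\tau$. Otherwise set $D=\tau=0$.
  4. Set $\theta\leftarrow\theta+\widehat Gx+(D/x_i)e_i$, using the $\widehat G$ from line 1.
  5. If padding is used, do the following for $k=i$ and then for $k=j$. Add $1+\tau-2\Lambda$ to $Q_k$. While $Q_k<0$, duel $(k,k)$ and add $2$ to $Q_k$.

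---

The fixed point in line 1 exists by Brouwer's theorem, since $X$ is continuous. Computing it is a concave–convex saddle-point problem. Padding keeps the number of appearances of each arm nearly proportional to the number of times it is drawn.

The algorithm builds on known ideas. Self-play in dueling bandits appears in [6, 18]. Predictions and logarithmic barriers are combined in [19, 20], and the implicit update follows the conceptual prox-method [21]. A logarithmic barrier is used with an estimated game in [22]. Our addition is a construction of bounded, unbiased corrections whose *total* second moment per pair is independent of the number of calls.

**Regret Analysis.** The guarantees rest on the following conditions. Both must hold for every $H\ge1$ and every adaptive calling schedule.

**Definition 3 (Sound auditor).** *Let $B,\kappa\ge1$. An auditor is* $(B,\kappa)$-sound *if:*

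1. *on every call, $\mathbb E[D\mid\text{past}]=G_{ij}-\widehat G_{ij}$ and $|D|\le BH$;*
2. *summing over all calls, $\mathbb E\sum D^2\le B^2$;*
3. *the expected total number of duels is at most $\kappa$ times the expected number of calls.*

**Definition 4 (Steady auditor).** *An auditor is* $\kappa$-steady *if each duration can be written as $\tau=\tau'+\tau''$, with both parts nonnegative, so that*

$$\mathbb E\big[e^{\tau'/(\kappa H)}\mid\text{past}\big]\le e^{1/H}\ \text{ on every call},\qquad \mathbb E\sum\tau''\le\kappa/H .$$

The learner does not need to observe this decomposition. The next result is proved in Appendix A.

**Theorem 5 (Regret bound for AUDIT).** *Suppose all auditors are $(B,\kappa)$-sound.*

*(a) Without padding, $\mathcal R_T\le C\kappa B\,f(K,T)$ for every $T$.*

*(b) If they are also $\kappa$-steady, then padding with $\Lambda=\lceil\kappa\rceil$ gives $\mathcal R^+_T\le C\kappa B\,f(K,T)$ for every $T$.*

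The rate arises as follows. For constant $B$, the barrier costs $K\ln T/\eta$ and the corrections cost $\eta K^2$. Stability requires $\eta=O(1)$. Optimizing $\eta$ under this constraint gives $f(K,T)$.

## 4 Dueling Bandit Algorithms for the Bipartisan Set and the von Neumann Winner

Both auditors repeatedly check guesses of unknown signs. A *base test* for a sign $g$ uses fresh duels and returns $g$ with probability at least $9/10$. Its exact error probability is unknown.

Using a Bernoulli factory [23], we convert independent base tests into a *calibrated sign* $Y$, for which $\Pr(Y=g)$ is exactly $3/4$ (Lemma 13). This allows the outcome of a sequential probability ratio test [24] to be debiased exactly.

---

**Algorithm 2** CHECK

**State:** a guess $\hat g\in\{\pm1\}$ and an integer depth $\nu\ge1$.

1. Draw calibrated signs until their running sum, multiplied by $\hat g$, reaches $+1$ or $-\nu$. Set $A=1$ in the latter case, and $A=0$ otherwise.
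2. With $\alpha=2/(3^{\nu+1}-1)$ and $\beta=3^\nu\alpha$, set $\Gamma=-2\hat g\,(A-\alpha)/(\beta-\alpha)$.
3. If $A=1$, negate $\hat g$. Increase $\nu$ by one, and return $\Gamma$.

---

A correct guess is confirmed quickly at every depth, and its chance of being overturned decays geometrically with the depth. A wrong guess is overturned with probability at least $2/3$.

### 4.1 AUDIT-BP: Dueling Bandit Algorithm for the Bipartisan Set

The auditor keeps a guess $\hat g$ of $G_{ij}$ and publishes it. It starts with an arbitrary guess and depth $\nu=1$. On a call, it sets $h=\min(\nu,H)$. With probability $1/h$, it runs CHECK and returns $D=h\Gamma$. Otherwise it returns $D=0$.

If $\Delta$ is known, the base test takes the majority of $b$ duels, where $b$ is the least odd integer with $b\ge2/\Delta^2$. If $\Delta$ is unknown, we use the sequential base test in Appendix B, which also contains the proof of the next theorem.

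**Theorem 6 (The bipartisan auditor is sound and steady).** *Let $\mathbf P\in\mathcal P_K(\Delta)$. There is an absolute constant $B$ for which the following hold.*

*(a) With the majority test, the auditor is $(B,\kappa)$-sound and $\kappa$-steady for $\kappa=C/\Delta^2$.*

*(b) With the sequential test, it is $(B,\kappa)$-sound for $\kappa=C\ln\ln(8/\Delta)/\Delta^2$.*

Combining this with Theorem 5 gives the upper bound.

**Corollary 7 (Regret bound for AUDIT-BP).** *Given $\Delta$, AUDIT-BP with padding satisfies*

$$\mathcal R_T\le\mathcal R_T^+\le C\,\frac{K^{3/2}\sqrt{\ln T}+K\ln T}{\Delta^2}$$

*for every $\mathbf P\in\mathcal P_K(\Delta)$ and every $T$. With the sequential test and no padding, it needs no knowledge of $\Delta$ and satisfies $\mathcal R_T\le Cf(K,T)\ln\ln(8/\Delta)/\Delta^2$.*

### 4.2 AUDIT-VN: Dueling Bandit Algorithm for the von Neumann Winner of a Panel

Suppose the panel size $n$ is known. For $l=1,\dots,n$, put $z_l=(l-\frac12)/n$ and $g_l=\operatorname{sign}(P_{ij}-z_l)$. Then $G_{ij}=\frac1n\sum_lg_l$. The auditor proceeds as follows.

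- For its first $n^2$ calls it publishes $0$. On each, it performs one duel with outcome $y$ and returns $2y-1$.
- At the end of call $n^2$, it performs $n^2$ further duels, with empirical mean $\widehat P$. For each $l$, it initializes $\hat g_l=\operatorname{sign}(\widehat P-z_l)$ and $\nu_l=1+\lfloor n|\widehat P-z_l|\rfloor$.
- Thereafter it publishes $\frac1n\sum_l\hat g_l$. On a call, with probability $1/n$ it runs CHECK on a uniformly random index $l$ and returns $n\Gamma$. Otherwise it returns $0$.

Appendix C specifies the base tests and proves the following.

**Theorem 8 (The panel auditor is sound).** *This auditor is $(Cn,C)$-sound.*

**Corollary 9 (Regret bound for AUDIT-VN).** *In every panel game with $n$ judges, AUDIT-VN without padding satisfies $\mathcal R_T\le Cn\,f(K,T)$ for every $T$.*

## 5 Lower Bounds

The following result applies even to algorithms that know $T$ and $\Delta$. Its proof is in Appendix D.

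**Theorem 10 (Lower bound for the bipartisan set).** *Let $0<\Delta\le\frac14$ and $T\ge(K/\Delta)^{16}$. For every algorithm,*

$$\max_{\mathbf P}\mathcal R_T\ge c\,\frac{f(K,T)}{\Delta^2},\qquad \max_{\mathbf P}\mathcal M_T\ge c\,\frac{K^2}{\Delta^2},$$

*where the maxima range over matrices with all margins equal to $\Delta$.*

The hard instance has a known core of winners and about $K/2$ or more challengers. Each challenger loses to the core by an average of about $\varepsilon=\Theta(\sqrt{\ln T/K})$. We choose the core so that a slight bias in the row of *any* challenger can give *any prescribed* core arm constant regret.

Before relying on even one core arm, the learner must therefore test every challenger about $\ln T/(\varepsilon\Delta)^2$ times. Each of these trials costs regret of order $\varepsilon$.

**Corollary 11 (Minimax regret).** *Under the conditions of Theorem 10, the minimax values of both $\mathcal R_T$ and $\mathcal R_T^+$ over $\mathcal P_K(\Delta)$ are $\Theta(f(K,T)/\Delta^2)$. For odd $n\ge3$ and $T\ge(2nK)^{16}$, the minimax value of $\mathcal R_T$ over panel games is $\Theta(n\,f(K,T))$.*

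PROOF. The first claim combines Corollary 7 and Theorem 10. For the second, take $\Delta=1/(2n)$. A matrix with all margins equal to $\Delta$ is a panel matrix, and its panel game is $1/n$ times its tournament game. Theorem 10 thus gives a lower bound $cn\,f(K,T)$, which matches Corollary 9. □

## 6 Conclusion

The minimax regret of the bipartisan set has two regimes. It grows as $K^{3/2}\sqrt{\ln T}/\Delta^2$ until $\ln T$ is of order $K$, and at the Condorcet rate afterwards. Quadratically many losing plays are unavoidable, but the learner can arrange for them to be nearly harmless on average.

Several questions remain. Our guarantees are in expectation, and the panel bound covers $\mathcal R_T$ but not $\mathcal R_T^+$. The bounds on $\mathcal M_T$ differ by a factor of $\ln T$. It would also be interesting to know whether quadratically many losing plays are needed for the minimal covering set, which lies between the bipartisan set and the uncovered set.

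## A Proof of Theorem 5

Write $x_s$ for the lottery used in step $s$. Every epoch that meets the first $T$ steps has $L\le T^2$, and $\ln L$ doubles between epochs. Together with the choice of $H$, this gives

$$HK\ln L\le f(K,L),\qquad K^2/H\le f(K,L),\qquad \sum_{L}f(K,L)\le Cf(K,T),\tag{1}$$

where the sum is over those epochs.

**Lemma 12.** *If the auditors are $(B,\kappa)$-sound, then for every fixed $S\le T$ and every arm $k$,*

$$\mathbb E\sum_{s\le S}(Gx_s)_k\le CB\,f(K,T).$$

PROOF. Consider one step, and put $\theta'=\theta+\widehat Gx$. Since $x=X(\theta')$ and $x^\top\widehat Gx=0$,

$$\Phi(\theta')=\langle x,\theta\rangle+\frac1\eta\sum_l\ln(Kx_l)\le\Phi(\theta).$$

Optimality of $x$ means that $\theta'_l+1/(\eta x_l)$ is the same for all $l$. Hence, at any other lottery $x'$, the objective defining $\Phi(\theta')$ equals

$$\Phi(\theta')-\frac1\eta\sum_l(\rho_l-1-\ln\rho_l),\qquad\rho_l=x'_l/x_l .$$

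Every summand is nonnegative, and $|\eta D|\le\frac12$. Therefore

$$\Phi\Big(\theta'+\frac D{x_i}e_i\Big)-\Phi(\theta')\le\sup_{\rho>0}\Big\{D\rho-\frac{\rho-1-\ln\rho}\eta\Big\}=-\frac{\ln(1-\eta D)}\eta\le D+\eta D^2 .$$

Condition on the past before $i,j$ are drawn. By unbiasedness, $D$ has mean $x^\top(G-\widehat G)x=0$. The increment of $\theta$ has mean $\widehat Gx+(G-\widehat G)x=Gx$.

Now sum over the steps $s\le S$ of one epoch, and let $\theta$ be the final vector. Since $\Phi(0)=0$ and there are fewer than $K^2$ auditors,

$$\mathbb E\,\Phi(\theta)\le\eta K^2B^2,\qquad \mathbb E\,\theta=\mathbb E\sum_sGx_s .$$

Take $u=(1-\frac1L)e_k+\frac1{KL}\mathbf 1$. Then $\Phi(\theta)\ge\langle u,\theta\rangle-K\ln L/\eta$, and $\langle e_k-u,Gx_s\rangle\le2/L$. It follows that

$$\mathbb E\sum_s(Gx_s)_k\le\frac{K\ln L}\eta+\eta K^2B^2+2\le CB\,f(K,L).$$

Summing over epochs using (1) proves the lemma. □

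PROOF OF THEOREM 5(a). Every step contains a trial, so the first $T$ trials lie within the first $T$ steps. Apply condition 3 of Definition 3 to each pair and each epoch. The expected number of trials spent on the pair in these steps is at most $1+\kappa$ times the expected number of steps that draw it. Since $r\ge0$,

$$\mathcal R_T\le(1+\kappa)\,\mathbb E\sum_{s\le T}p^\top Gx_s .$$

Lemma 12 finishes the proof. □

PROOF OF THEOREM 5(b). Count two arm appearances per trial. If arm $k$ has been drawn $V_k$ times in an epoch, then after padding it has appeared exactly $2\Lambda V_k+Q_k$ times in that epoch, and $Q_k\ge0$.

Run the algorithm for $S=\lceil T/(2\Lambda)\rceil$ steps. Let $Q^*$ be the sum of the final values of $Q_k$ over all arms and epochs, with the last epoch cut off after step $S$. The number of trials is $2\Lambda S+Q^*/2$. This is at least $T$, and exceeds $T$ by at most $2\Lambda+Q^*/2$.

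Each appearance contributes at most $\frac12$ in absolute value to the sum defining $\mathcal R_T^+$. Accounting for the $Q^*$ surplus appearances and the trials after $T$, we obtain

$$\mathcal R_T^+\le2\Lambda\max_k\mathbb E\sum_{s\le S}(Gx_s)_k+2\Lambda+\mathbb EQ^*.\tag{2}$$

It remains to bound $\mathbb EQ^*$. Fix an arm $k$ and an epoch, and number the steps under consideration $1,\dots,S'$. Let $I_s$ indicate that $k$ is drawn in step $s$. Since $2\Lambda\ge\kappa+1$, such a step replaces $Q_k$ by at most $\max(Q_k+\tau_s-\kappa,1)$. Unrolling this recursion gives

$$Q_k\le1+\max_{0\le s_0\le S'}\sum_{s_0<s\le S'}I_s(\tau'_s-\kappa)+\sum_{s\le S'}I_s\tau''_s .$$

By steadiness, each sum $U$ inside the maximum satisfies $\mathbb Ee^{U/(\kappa H)}\le1$. There are at most $L+1$ such sums, so Jensen's inequality bounds their expected maximum by $\kappa H\ln(L+1)$. Thus

$$\mathbb E\sum_kQ_k\le K+\kappa HK\ln(L+1)+\kappa K^2/H\le C\kappa f(K,L).$$

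By (1), $\mathbb EQ^*\le C\kappa f(K,T)$. Substitute this and Lemma 12 into (2). □

## B Proof of Theorem 6

Call a random count $N$ *light-tailed* if $\Pr(N>m)\le Ce^{-cm}$ for all $m$, with absolute constants. We use two results of Nacu and Peres [23].

- There is a procedure that turns a coin of unknown heads probability $d\in[0,2/5]$ into a coin of heads probability exactly $2d$. It uses a light-tailed number of tosses, uniformly in $d$. This is their Theorem 1, in the form stated in their Section 3.
- A sum of a light-tailed number of i.i.d. light-tailed counts is light-tailed. The number of terms may depend on the counts. This is their Proposition 12.

**Lemma 13.** *Let $X_1,X_2,\dots$ be i.i.d. signs with $\Pr(X_1\ne g)=\vartheta\le1/10$. Without knowing $g$ or $\vartheta$, one can produce a sign $Y$ with $\Pr(Y=g)=3/4$ from a light-tailed number of them.*

PROOF. Two fresh signs disagree with probability $d=2\vartheta(1-\vartheta)\le0.18$. Applying the doubling procedure twice gives a coin with heads probability $4d$.

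Draw $N\ge0$ with $\Pr(N=k)=\binom{2k}k8^{-k}/\sqrt2$. This is a light-tailed distribution, by the identity $\sum_k\binom{2k}kz^k=(1-4z)^{-1/2}$. Toss $N$ of the new coins and one coin with heads probability $1/\sqrt2$. The same identity shows that all of them are heads with probability

$$\frac1{2\sqrt{1-2d}}=\frac1{2(1-2\vartheta)} .$$

In that event, output a fresh $X_i$. Otherwise output a fair random sign. Since $\mathbb EX_i=(1-2\vartheta)g$, the output has mean $g/2$. The two cited results give the tail bound. □

Let $\xi$ be the number of duels needed for the running sum of the variables $gY$ to first reach $+1$. This walk has drift $1/2$, so it needs a light-tailed number of calibrated signs, and hence of base tests. Wald's identity gives

$$\mathbb E\xi\le C\cdot(\text{expected number of duels in a base test}).\tag{3}$$

If each base test uses exactly $b$ duels, we also have $\mathbb Ee^{\xi/(Cb)}\le2$.

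**Lemma 14.** *A check at depth $\nu$ has the following properties, conditionally on the past.*

*(i) $\mathbb E\Gamma=g-\hat g$, $|\Gamma|\le4$, and $\mathbb E\Gamma^2\le16\big(\mathbf 1(\hat g\ne g)+3^{-\nu}\big)$.*

*(ii) Its duration is stochastically dominated by $\xi$ if $\hat g=g$, and by a sum of $\nu$ independent copies of $\xi$ otherwise.*

*Moreover, suppose checks start at depth $\nu_0$, and let $w_m$ be the probability that the guess is wrong after $m$ checks. Then*

$$w_m\le3^{-m}\big(w_0+m\,3^{1-\nu_0}\big).\tag{4}$$

PROOF. Let $W$ be the running sum multiplied by $\hat g$. If the guess is correct, then $3^{-W}$ is a martingale, and optional stopping gives $\Pr(A=1)=\alpha$. If it is wrong, then $3^W$ is a martingale, and $\Pr(A=1)=\beta$.

Thus $(A-\alpha)/(\beta-\alpha)$ has mean $\mathbf 1(\hat g\ne g)$. We also have $\alpha\le3^{-\nu}$, $\beta\ge2/3$ and $\beta-\alpha\ge1/2$. These facts give (i) and the recursion $w_{m+1}\le w_m/3+3^{-\nu_0-m}$, which implies (4).

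For (ii), a check of a correct guess has ended by the time $\sum gY$ reaches $1$. A check of a wrong guess has ended by the time that sum reaches $\nu$. □

An auditor uses only its own randomness. We may therefore generate its infinite sequence of responses in advance, and bound nonnegative sums over actual calls by sums over that sequence.

PROOF OF THEOREM 6. Condition 1 of Definition 3 follows from Lemma 14(i), for any $B\ge4$. By (4), the guess is wrong at the check of depth $\nu$ with probability at most $\nu3^{1-\nu}$. Therefore

$$\mathbb E\sum D^2\le16\sum_{\nu\ge1}\nu^2\big(\nu3^{1-\nu}+3^{-\nu}\big)\le C,$$

which is condition 2.

Assign a duration to $\tau''$ if the guess is wrong and $\nu>H$. Assign it to $\tau'$ otherwise. Over the auditor's entire infinite sequence,

$$\mathbb E\sum\tau''\le\mathbb E\xi\sum_{\nu>H}\nu^23^{1-\nu}\le C\,\mathbb E\xi/H.\tag{5}$$

This cost is incurred only if the auditor is called at least once, an event independent of its own randomness.

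On any call, a check is run with probability $1/h$. If it is run, $\tau'$ is dominated by a sum of $h$ independent copies of $\xi$. Hence $\mathbb E[\tau'\mid\text{past}]\le\mathbb E\xi$. Together with (5), this proves condition 3 for any $\kappa\ge C\,\mathbb E\xi$.

*Part (a).* By Hoeffding's inequality, the majority test errs with probability at most $e^{-4}$. Choose $\kappa=C/\Delta^2$ large enough that $\mathbb Ee^{\xi/\kappa}\le2$, that condition 3 holds, and that (5) is at most $\kappa/H$. Jensen's inequality gives $\mathbb Ee^{\xi/(\kappa H)}\le2^{1/H}$. Since $2^z\le1+z$ on $[0,1]$,

$$\mathbb E\big[e^{\tau'/(\kappa H)}\mid\text{past}\big]\le1+\frac{2^{h/H}-1}h\le1+\frac1H .$$

The auditor is therefore $\kappa$-steady.

*Part (b).* In stage $k=1,2,\dots$, the sequential test uses $2^k$ fresh duels. It stops if their mean differs from $\frac12$ by at least $a_k=\sqrt{\ln(20k^2)/2^{k+1}}$, and reports the sign of the difference. Its error probability is at most $\sum_k1/(20k^2)<1/10$.

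The first $k_0$ with $a_{k_0}\le\Delta/2$ satisfies $2^{k_0}\le C\ln\ln(8/\Delta)/\Delta^2$. A stage $k\ge k_0$ fails to stop with probability at most $\exp(-2^{k-1}\Delta^2)$. The expected number of duels is thus at most

$$2^{k_0+1}+\sum_{k\ge k_0}2^{k+1}e^{-2^{k-1}\Delta^2}\le\frac{C\ln\ln(8/\Delta)}{\Delta^2}.$$

Now apply (3). □

## C Proof of Theorem 8

We first construct base tests that are cheap for thresholds far from $P_{ij}$.

**Lemma 15.** *Let $d=n|P_{ij}-z_l|\ge\frac12$. There is a base test for $g_l$ that does not know $d$ and uses at most $Cn^2\ln(2+d)/d^2$ duels in expectation.*

PROOF. Run stages $k=\lceil\log_2n\rceil,\dots,1,0$ in decreasing order. Stage $k$ uses $\lceil8(k+1)n^24^{-k}\rceil$ fresh duels. Stop if their mean differs from $z_l$ by at least $2^k/(2n)$, or if $k=0$. Report the sign of the difference, breaking a tie arbitrarily.

By Hoeffding's inequality, stage $k$ reports a wrong sign with probability at most $e^{-4(k+1)}$. For $k=0$ this uses $d\ge\frac12$. The total error probability is below $1/10$.

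Put $k^*=\max(0,\lfloor\log_2d\rfloor)$. The stages $k\ge k^*$ together cost at most $C(k^*+1)n^24^{-k^*}$. A stage with $2^k\le d$ fails to stop with probability at most $e^{-4}$. Hence a stage $k<k^*$ is reached with probability at most $e^{-4(k^*-k)}$. Since $4e^{-4}<1$, the remaining expected cost is also at most $C(k^*+1)n^24^{-k^*}$. □

PROOF OF THEOREM 8. During the first $n^2$ calls, $D$ has mean $G_{ij}$ and the prediction is zero. Afterwards, each index is checked with probability $n^{-2}$, so

$$\mathbb E[D\mid\text{past}]=\frac1n\sum_l(g_l-\hat g_l)=G_{ij}-\widehat G_{ij}.$$

We always have $|D|\le4n$. This proves condition 1.

Below, $\nu_l$ denotes the initial depth. Let $W=n|\widehat P-P_{ij}|$, so that $\mathbb EW^2\le\frac14$. An initial guess is wrong only if its threshold lies between $\widehat P$ and $P_{ij}$. There are at most $W+1$ such indices, and each has $\nu_l\le W+1$. Also, at most two indices share any given initial depth.

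Let $w_{l,m}$ be the probability, given $\widehat P$, that guess $l$ is wrong after $m$ checks. By (4),

$$\mathbb E\sum_l\sum_{m\ge0}(\nu_l+m)\big(w_{l,m}+3^{-\nu_l-m}\big)\le C\,\mathbb E\sum_l\nu_l\big(w_{l,0}+3^{-\nu_l}\big)\le C\,\mathbb E(W+1)^2\le C.\tag{6}$$

Lemma 14(i) now gives $\mathbb E\sum D^2\le Cn^2$, including the first $n^2$ calls. This proves condition 2.

Let $\xi_l$ be the variable $\xi$ for index $l$. The distances $n|P_{ij}-z_l|$ lie in $\{\frac12,\frac32,\dots\}$, and each value occurs at most twice. Lemma 15 and (3) give $\sum_l\mathbb E\xi_l\le Cn^2$. Checks of correct guesses therefore cost at most $n^{-2}\sum_l\mathbb E\xi_l\le C$ per call in expectation.

By Lemma 14(ii) and (6), all checks of wrong guesses together cost at most $Cn^2$ in expectation. Forming $\widehat P$ costs another $n^2$. These two costs arise only if the number $N$ of calls reaches $n^2$, which is decided before the relevant duels are drawn. Their expected contribution is at most $Cn^2\Pr(N\ge n^2)\le C\,\mathbb EN$. Each of the first $n^2$ calls uses one further duel. This proves condition 3. □

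## D Proof of Theorem 10

We use a second-moment form of the usual change-of-measure argument.

**Lemma 16.** *Let $\mu_0,\mu_1$ be the laws of $T$ trials of one algorithm in two possibly random instances. Given the observed past and the chosen pair, suppose the outcome probabilities $\pi_0,\pi_1$ lie in $[\frac14,\frac34]$. Suppose also that they differ by at most $\delta$ on pairs in a set $F$, and agree on all other pairs. Let $N$ count the trials in $F$. Then, for every event $\mathcal E$,*

$$\mu_0\Big(\mathcal E\cap\Big\{N\le\frac{\ln T}{24\delta^2}\Big\}\Big)\le T^{1/8}\sqrt{\mu_1(\mathcal E)} .$$

PROOF. Let $Z_t$ be the likelihood ratio of $\mu_0$ to $\mu_1$ after $t$ trials, and let $N_t$ count the trials in $F$ so far. Under $\mu_1$, given the past and the chosen pair, $Z_t/Z_{t-1}$ has second moment

$$1+\frac{(\pi_0-\pi_1)^2}{\pi_1(1-\pi_1)} .$$

This is at most $e^{6\delta^2}$ on $F$, and equals $1$ elsewhere. Hence $Z_t^2e^{-6\delta^2N_t}$ is a $\mu_1$-supermartingale, and

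$$\mathbb E_{\mu_1}\big[Z_T^2\,\mathbf 1\big(N\le\ln T/(24\delta^2)\big)\big]\le T^{1/4}.$$

The claim follows from the Cauchy–Schwarz inequality. □

All instances below have the form $P_{ij}=\frac12+\Delta G_{ij}$ for a tournament game $G$. Fix an algorithm. Our assumption on $T$ implies that both $f(K,T)/\Delta^2$ and $K^2/\Delta^2$ are at most $C\sqrt T$. Since $\mathcal M_T\ge\mathcal R_T$, the theorem holds if any instance has regret above $\sqrt T$. We may therefore assume that

$$\mathcal R_T\le\sqrt T\quad\text{on every such instance.}\tag{7}$$

We will also use $T^{1/8}\ge16K^2$.

### D.1 The term $K\ln T$

This part is the familiar Condorcet bound [2, 3], which we include for completeness. Let $\mu_0$ correspond to a tournament with Condorcet winner $1$. For $y\ne1$, let $\mu_1$ correspond to the tournament obtained by making $y$ beat every arm.

Let $\mathcal E$ be the event that arm $1$ appears in at least $T/2$ trials. By (7) and Markov's inequality,

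$$\mu_0(\mathcal E^c)\le2/\sqrt T,\qquad\mu_1(\mathcal E)\le4/\sqrt T .$$

Apply Lemma 16 with $\delta=2\Delta$ to the pairs containing $y$. With $\mu_0$-probability at least $1-2T^{-1/2}-2T^{-1/8}\ge\frac12$, arm $y$ appears in more than $\ln T/(96\Delta^2)$ trials. Each appearance contributes $\frac12$ to the regret. Summing over $y$ gives

$$\mathcal M_T\ge\mathcal R_T\ge cK\ln T/\Delta^2 .\tag{8}$$

If $\ln T>K/10^6$, this proves both claims. From now on, assume that $\ln T\le K/10^6$.

### D.2 The hard instances

Let $q$ be the largest integer of the form $2^k-1$ with $q\le K/2$. Then $q\ge K/5$. We use a doubly regular tournament on $q$ arms [25], that is, a tournament game $M$ satisfying

$$M\mathbf 1=0,\qquad M^2=\mathbf 1\mathbf 1^\top-qI.\tag{9}$$

To construct it, start from the $1\times1$ zero matrix and repeatedly apply

$$A\longmapsto\begin{pmatrix}A&A+I\\A-I&-A\end{pmatrix}.$$

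At order $q+1$, this gives a tournament game with $A^2=-qI$. Negate rows and their matching columns so that the first row is $(0,\mathbf 1^\top)$. Deleting the first row and column then leaves a matrix satisfying (9).

Call these $q$ arms the *core*, and the other $K-q\ge K/2$ arms *challengers*. Fix the preferences between challengers arbitrarily. Set

$$\varepsilon=\sqrt{1100\ln T/q}\le\tfrac1{10},\qquad\gamma=\varepsilon q .$$

For each challenger $y$ and core arm $x$, the sign $G_{yx}$ is drawn independently. We consider the following distributions.

- Under the *null distribution*, every such sign has mean $-\varepsilon$.
- Under the *alternative $(y,a)$*, where $y$ is a challenger and $a$ is a core arm, $G_{yx}$ has mean $\varepsilon(1+4M_{ax})$. The signs of the other challengers still have mean $-\varepsilon$.

All of these means lie in $[-\frac12,\frac12]$.

**Lemma 17.** *Each of the following holds with probability at least $1-1/T$.*

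*(i) Under the null distribution, the bipartisan set is the core, and $r(y)\ge\varepsilon/2$ for every challenger $y$.*

*(ii) Under the alternative $(y,a)$, we have $r(a)\ge1/15$.*

PROOF. By Hoeffding's inequality, a sum of at most $q$ independent signs deviates from its mean by more than $\gamma/2$ with probability at most $2e^{-\varepsilon^2q/8}\le2T^{-3}$.

(i) Except with probability $2KT^{-3}\le1/T$, every challenger's signs against the core sum to at most $-\gamma/2$. The uniform lottery on the core is then the equilibrium, and it beats each challenger by at least $\varepsilon/2$.

(ii) Let $v\in\{\pm1\}^q$ be the row of $y$ against the core. Define

$$\sigma=\mathbf 1^\top v,\qquad u=(Mv)_a\mathbf 1-M(v-\sigma e_a).$$

Then $u_a=0$. The coordinates of $v-\sigma e_a$ sum to zero, so (9) gives $Mu=q(v-\sigma e_a)$. Since $u^\top Mu=0$, it follows that $v^\top u=\sigma u_a=0$.

Let $w\in\mathbb R^K$ equal $u$ on the core, $q$ at $y$, and zero elsewhere. For every core arm $x$,

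$$(Gw)_x=(Mu)_x-qv_x=-q\sigma\,\mathbf 1(x=a),\qquad\text{and}\qquad(Gw)_y=v^\top u=0.\tag{10}$$

We show that $w$ is proportional to the equilibrium with high probability. Since $\mathbb Ev=\varepsilon(\mathbf 1+4M^\top e_a)$, equation (9) yields

$$\mathbb E\sigma=\gamma,\qquad\mathbb E\,Mv=4\gamma e_a-4\varepsilon\mathbf 1 .$$

Except with probability $2(q+1)T^{-3}$, both $\sigma$ and every coordinate of $Mv$ are within $\gamma/2$ of their means. In that case $\gamma/2\le\sigma\le3\gamma/2$, and for $x\ne a$,

$$u_x=(Mv)_a-(Mv)_x+\sigma M_{xa}\in\big[\tfrac32\gamma,\tfrac{13}2\gamma\big].$$

In particular, $w\ge0$.

Condition on such a $v$, and let $v'$ be the row of another challenger $y'$. Then $\mathbb E[v'^\top u]\le-\frac32\varepsilon\gamma(q-1)\le-\gamma^2$. Hoeffding's inequality gives

$$\Pr\big(v'^\top u>-\gamma^2/2\big)\le\exp\Big(-\frac{\gamma^4}{8\|u\|_2^2}\Big)\le e^{-\varepsilon^2q/338}\le T^{-3}.$$

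Outside this event, $(Gw)_{y'}\le-\gamma^2/2+q\le0$.

The total failure probability is at most $3KT^{-3}\le1/T$. When no failure occurs, $w\ge0$ and $Gw\le0$, so $w/\|w\|_1$ is the equilibrium. By (10), and since $\gamma\ge1$,

$$r(a)=\frac{q\sigma}{\|w\|_1}\ge\frac{\gamma/2}{1+13\gamma/2}\ge\frac1{15}.\qquad\square$$

### D.3 The term $K^{3/2}\sqrt{\ln T}$ and the number of losing plays

Let $\mu_0$ and $\mu_{y,a}$ be the laws of the interaction under the null and alternative distributions. For a core arm $a$, let $\mathcal E_a$ be the event that $a$ appears in at least $T/(2q)$ trials.

If no $\mathcal E_a$ occurs, then more than $T/2$ trials involve only challengers. By Lemma 17, (7) and Markov's inequality,

$$\mu_0\Big(\bigcap_a\mathcal E_a^c\Big)\le\frac4{\varepsilon\sqrt T}+\frac1T\le\frac14,\qquad\mu_{y,a}(\mathcal E_a)\le\frac{60q}{\sqrt T}+\frac1T\le\frac{31K}{\sqrt T}.\tag{11}$$

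We next compare the predictive outcome probabilities. Under either distribution, the signs remain independent given the observed history. A sign with prior mean $m$ has posterior mean $\tanh(\operatorname{artanh}m+\ell)$, where $2\ell$ is the log-likelihood ratio of the outcomes observed on its pair.

The two priors differ only on pairs between $y$ and the core, where their means differ by at most $6\varepsilon$. The function $\tanh$ is $1$-Lipschitz, and $\operatorname{artanh}$ is $\frac43$-Lipschitz on $[-\frac12,\frac12]$. The posterior means thus differ by at most $8\varepsilon$, so Lemma 16 applies with $\delta=8\Delta\varepsilon$.

Let $N_y$ count the trials between $y$ and the core, and put

$$N_0=\frac{\ln T}{24(8\Delta\varepsilon)^2}\ge\frac{cK}{\Delta^2}.$$

Apply Lemma 16 separately to each $\mathcal E_a$, with $\mu_1=\mu_{y,a}$, and use (11). This gives

$$\mu_0(N_y\le N_0)\le\frac14+q\sqrt{31K}\;T^{-1/8}\le\frac12 .$$

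For each challenger $y$, the event $N_y>N_0$ and the conclusion of Lemma 17(i) therefore hold together with probability at least $\frac12-\frac1T\ge\frac13$. Summing over challengers and averaging over instances, we find a fixed instance that satisfies Lemma 17(i) and has

$$\mathbb E\sum_yN_y\ge\frac{KN_0}6\ge\frac{cK^2}{\Delta^2}.$$

Each trial counted here involves a losing arm and costs regret at least $\varepsilon/4$. On this instance,

$$\mathcal M_T\ge\frac{cK^2}{\Delta^2},\qquad\mathcal R_T\ge\frac{c\,\varepsilon K^2}{\Delta^2}\ge\frac{cK^{3/2}\sqrt{\ln T}}{\Delta^2}.$$

Together with (8), this proves Theorem 10. □
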